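# Rounding Correlation Clustering from a Fixed Sample: Path Witnesses, Optimal Ratios, and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Shihab, Akter, and Sharma study how to round the metric LP for correlation clustering when only a set $S$ of its marginals can be read. Their bound covers every feasible point, but it needs an unproved influence certificate. Its error term, the weighted width of the triangle-witness intervals, can be almost the total weight $W$ whenever $|S|=o(n^2)$. We remove both the certificate and the width term, and we determine the exact price. For every $k\ge2$ and $\varepsilon>0$, one set of $O_{k,\varepsilon}(n^{1+1/k})$ pairs suffices to round *every* feasible point $x$, without reading any sign. The expected cost is at most $2k\,\mathrm{LP}(x)+\varepsilon W$ for unit weights and $(2k+1)\mathrm{LP}(x)+\varepsilon W$ for pseudometric weights. The algorithm is polynomial for fixed $\varepsilon$. Both ratios are optimal: no set of $o(n^{1+1/(k-1)})$ pairs does better, even when the signs on those pairs are revealed. In particular, the optimal unit-weight ratio falls from $6$ to $4$ at the triangle-witness threshold $n^{3/2}$, and stays at $4$ for all larger subquadratic budgets.

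## 1 Introduction

Correlation clustering (CC) [4] asks for a partition of a signed graph that minimizes the weight of separated positive pairs plus the weight of joined negative pairs. Given all marginals of the metric LP, pivot rounding [1] achieves ratio $2.06$ for unit weights [9] and $10/3$ for pseudometric weights [11]. Stronger relaxations now give a ratio just below $4/3$ for unit weights [3]. All these guarantees use the whole instance.

Shihab, Akter, and Sharma [17] ask what remains when only the marginals on a set $S$ are visible. Their Theorem 4.5 bounds the expected cost, for every feasible $x$ and every $S$, by $\alpha\,\mathrm{LP}(x)+O(W\overline\Gamma_w(S))$. Here $\overline\Gamma_w$ is the average width of the narrowest triangle-witness interval. Two difficulties remain. The bound assumes an influence certificate that they do not establish for any nontrivial rule. Also, witnesses appear at $|S|\approx n^{3/2}$, but their intervals need not be narrow.

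We ask for the best guarantee that does not depend on widths. As in that theorem, one $S$ must serve every feasible point. This matters when the sample is reused, or when the LP solver has seen it. An algorithm that reads all signs can recompute the LP, so the number of marginals is a real constraint only when the signs outside $S$ are hidden. Our main algorithm reads no signs, and our lower bound allows those on $S$.

**Contributions.** Table 1 gives the resulting tradeoff.

- **Multiplicative completion (Section 3).** With $O(n^{1+1/k})$ marginals, shortest paths recover almost all marginals of every feasible point within a factor $2k+1$ (Lemma 3.4). Rounding the completion gives the same-edge bound of [17] with no certificate or Lipschitz condition (Proposition 3.5). The spectral tool is standard. What is new is its use inside the balls of an unknown LP point.
- **Rounding at the optimal ratio (Section 4).** Our main result, Theorem 4.1, gives ratio $2k$ for unit weights and $2k+1$ for pseudometric weights. The new step is a concave objective that is computable from the sample and whose maximizer is good for all consistent points. The optimization tools are standard.
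- **Matching lower bounds (Section 5).** Both constants and all thresholds are optimal (Theorem 5.1).

Table 1: Optimal ratio against $\mathrm{LP}(x)$ for a fixed sample of $m$ pairs, with additive error $\varepsilon W$ for arbitrarily small $\varepsilon$.

| Budget | Unit weights | Pseudometric weights |
|---|---|---|
| $n^{3/2}\ll m\ll n^2$ | $4$ | $5$ |
| $n^{4/3}\ll m\ll n^{3/2}$ | $6$ | $7$ |
| $n^{1+1/k}\ll m\ll n^{1+1/(k-1)}$ | $2k$ | $2k+1$ |

Tradeoffs of this shape are known for deterministic estimation of the average distance in a metric [5, 10] and for deterministic $1$-median [7]. Our unit-weight lower bound adapts their comparison of a graph metric with a nearly uniform one. Those problems return one number or one point, whereas a rounding must decide all pairs consistently. Our existence proofs use the pivot choice of Kalhan, Makarychev, and Zhou [14], triangle accounting [1, 9] with its pseudometric form [8, 11], and the partitions of [6].

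## 2 Preliminaries

An instance has a set $V$ of $n$ vertices, and a sign and a weight $w_e\ge0$ on each pair $e$. Let $W=\sum_e w_e>0$. A point $x\in[0,1]^{\binom V2}$ is *feasible* if it satisfies the triangle inequalities; we set $x_{vv}=0$. Its cost is
$$\mathrm{LP}(x)=\sum_{e\text{ positive}}w_ex_e+\sum_{e\text{ negative}}w_e(1-x_e).$$
The cost $\mathrm{obj}(\mathcal C)$ of a clustering is this expression at its separation indicator. Weights are *pseudometric* if they too satisfy the triangle inequalities. We write $a_+=\max\{a,0\}$.

Following [17], a vertex $z$ with $uz,vz\in S$ confines $x_{uv}$ to the interval $[\,|x_{uz}-x_{vz}|,\min\{1,x_{uz}+x_{vz}\}]$. Let $\Gamma_S(uv)$ be the least width of such an interval, with value $0$ on $S$ and value $1$ for an unsampled pair with no such $z$. Then $W\overline\Gamma_w(S)=\sum_e w_e\Gamma_S(e)$.

**Example 2.1** (Widths need not shrink)**.** Let all signs be negative and $x\equiv1$. Then $\mathrm{LP}(x)=0$, but every unsampled pair has width $1$. For unit weights and $|S|=o(n^2)$, we get $\overline\Gamma_w(S)=1-o(1)$.

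To sample heavy vertices more often, we allow copies. Give vertex $v$ an integer number $c_v\ge1$ of copies, and put
$$N=\sum_v c_v,\qquad \pi_v=\frac{c_v}{N},\qquad M=\max_{u\ne v}\frac{w_{uv}}{\pi_u\pi_v}.$$
The *measure* of a set of pairs is the $\pi\times\pi$ measure of the corresponding ordered pairs. A set of measure $\beta$ has weight at most $\beta M/2$. In particular, $W\le M/2$.

For unit weights we take $c_v=1$, so $M=n^2$. For pseudometric weights, let $\deg(v)=\sum_u w_{uv}$ and take $c_v=\max\{1,\lceil n\deg(v)/(2W)\rceil\}$. Then $N\le2n$. Averaging the triangle inequality over its third vertex gives
$$w_{uv}\le\frac{\deg(u)+\deg(v)}n\le\frac{4Wc_uc_v}{n^2},\qquad\text{so}\qquad M\le16W. \tag{1}$$

## 3 Path Witnesses and Completion

We replace triangle witnesses by short walks whose interior lies in a prescribed set.

**Definition 3.1** (Connector)**.** Let $k\ge2$ and $1/n\le\delta\le1$. A graph $H$ on the $N$ copies is a *$(k,\delta)$-connector* if the following holds. For every set $K$ of at least $\delta N$ copies, all but $\delta^2N^2$ ordered pairs are joined by a $k$-edge walk whose interior vertices lie in $K$. The pairs of distinct vertices of $V$ that have adjacent copies form a *$(k,\delta)$-sample* $S$.

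**Lemma 3.2** (Spectral certificate)**.** *Let $A$ be the adjacency matrix of $H$ and $J$ the all-ones matrix. Suppose that $\|A/d-J/N\|\le\eta$ for some $d>0$, and that $2^k\eta+\sqrt N\eta^k\le\delta^k$. Then $H$ is a $(k,\delta)$-connector.*

The proof (Appendix A) is a second-moment argument of the kind used for typical distances in Ramanujan graphs [16]. For $d\ge\log N$, the random graph $G(N,d/N)$ satisfies $\|A-\mathbb EA\|=O(\sqrt d)$ with high probability [12, 15], so $\eta=O(d^{-1/2})$. For fixed $k,\delta$ and large $n$, it therefore yields a $(k,\delta)$-sample with
$$|S|=O_k(\delta^{-2}n^{1+1/k}) \tag{2}$$
whenever $N\le 2n$. For unit weights this is the uniform sample of [17].

Define the *completion* $\rho_{uv}$ as the minimum of $1$ and the shortest-path distance in $(V,S)$ with edge lengths $x$. It is feasible, satisfies $\rho\ge x$, and equals $x$ on $S$.

For the analysis, let $B(z,r)=\{v:x_{zv}\le r\}$, and let $r_z$ be the least $r\ge0$ with $\pi(B(z,r))\ge\delta$. Thus
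$$\pi\{v:x_{zv}<r_z\}<\delta. \tag{3}$$
Call a pair $uv$, which may contain $z$, *bad for $z$* if
$$\rho_{uv}>x_{zu}+x_{zv}+2(k-1)r_z .$$

**Lemma 3.3** (Few bad pairs)**.** *For a $(k,\delta)$-sample, every feasible $x$, and every $z$, the pairs bad for $z$ have measure at most $\delta^2$.*

*Proof.* Let $K$ consist of the copies of $B(z,r_z)$. Consider a $k$-edge walk from a copy of $u$ to a copy of $v$ with interior in $K$. Its first and last edges have lengths at most $x_{zu}+r_z$ and $x_{zv}+r_z$. Each of its other $k-2$ edges has length at most $2r_z$. Hence no copies of a bad pair are joined by such a walk. ∎

**Lemma 3.4** (Multiplicative imputation)**.** *Under the same hypotheses, the set $X=\{uv:\rho_{uv}>(2k+1)x_{uv}\}$ has measure at most $3\sqrt\delta$.*

*Proof.* Suppose that some $z$ has $r_z\le x_{zu}\le x_{uv}$ and that $uv$ is not bad for $z$. Since $x_{zv}\le2x_{uv}$, we get $\rho_{uv}\le(2k+1)x_{uv}$. So every pair in $X$ satisfies
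$$\pi(B(u,x_{uv}))\le F(u,v):=\pi\{z:x_{zu}<r_z\text{ or }uv\text{ is bad for }z\}.$$
Draw $u,v$ independently from $\pi$. The left side is at most $\sqrt\delta$ with probability at most $\sqrt\delta$. By (3) and Lemma 3.3, $\mathbb EF\le2\delta$. Hence $F>\sqrt\delta$ with probability at most $2\sqrt\delta$. ∎

Unlike the midpoint imputation of [17], the completion is itself feasible. This simple fact already makes their same-edge conclusion unconditional.

**Proposition 3.5** (Unconditional transfer)**.** *Suppose a rounding rule has expected cost at most $\alpha_0\mathrm{LP}(y)$ at every feasible $y$. Run it on $\rho$. For every $S$ and every feasible $x$,*
$$\mathbb E[\mathrm{obj}]\le\alpha_0\mathrm{LP}(x)+\alpha_0W\overline\Gamma_w(S).$$
*For a $(k,\delta)$-sample, we also have*
$$\mathbb E[\mathrm{obj}]\le\alpha_0\mathrm{LP}(x)+\alpha_0\sum_{e\text{ positive}}w_e\min\{\Gamma_S(e),2kx_e\}+2\alpha_0\sqrt\delta M.$$

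*Proof.* Since $\rho\ge x$, we have $\mathrm{LP}(\rho)\le\mathrm{LP}(x)+\sum_{e\text{ positive}}w_e(\rho_e-x_e)$. Both $x_e$ and $\rho_e$ lie in every witness interval, so $\rho_e-x_e\le\Gamma_S(e)$. Outside $X$ we also have $\rho_e-x_e\le2kx_e$. Finally, $w(X)\le\frac32\sqrt\delta M$. ∎

At $k=2$, the rules of [9, 11] now give width-free ratios $10.3$ and $50/3$. The next section lowers these to $4$ and $5$.

## 4 Sparse Rounding at the Optimal Ratio

Fix a target ratio $\alpha$. For a random clustering, let $\kappa_e$ be the probability that the endpoints of $e$ are together. Define
$$\nu_e=\min\{2,\alpha(1-\rho_e)\},\qquad \Psi(\kappa)=\sum_e w_e\min\{\kappa_e,\nu_e-\kappa_e\}.$$
The function $\Psi$ depends only on the weights and the sampled marginals.

**Algorithm 1** PATH-WITNESS-ROUND

1. Compute $\rho$ and $\nu$ from the marginals on $S$.
2. Find a distribution over clusterings that maximizes $\Psi$ up to additive error $2\delta M$.
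3. Return a clustering drawn from this distribution.

Appendix B implements step 2 in polynomial time for fixed $\delta$.

**Theorem 4.1** (Width-free sparse rounding)**.** *Let $S$ be a $(k,\delta)$-sample. For every feasible $x$ and every assignment of signs, Algorithm 1 satisfies the following, with $\alpha$ equal to the displayed ratio.*

*(a) For unit weights, $\mathbb E[\mathrm{obj}]\le2k\,\mathrm{LP}(x)+5\delta n^2$.*

*(b) For pseudometric weights, $\mathbb E[\mathrm{obj}]\le(2k+1)\mathrm{LP}(x)+112\sqrt\delta\,W$.*

*(c) For arbitrary weights and copies, $\mathbb E[\mathrm{obj}]\le\big(2k+6+2\ln(1/\delta)\big)\mathrm{LP}(x)+4\delta M$.*

By (2), error $\varepsilon W$ is reached with $O_k(\varepsilon^{-2}n^{1+1/k})$ marginals in (a), and with $O_k(\varepsilon^{-4}n^{1+1/k})$ in (b).

The proof separates the choice of clustering from the unknown point. Put
$$t_e=\alpha x_e,\qquad g_e=\min\{t_e-1,\ \alpha-t_e-\nu_e\}.$$
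Since $\rho\ge x$, we have $\nu_e\le\alpha-t_e$, and hence
$$g_e\ge-(1-t_e)_+. \tag{4}$$

**Lemma 4.2** (Separation)**.** *For every random clustering and all signs,*
$$\alpha\,\mathrm{LP}(x)-\mathbb E[\mathrm{obj}]\ge\Psi(\kappa)+\sum_ew_eg_e .$$

*Proof.* Per unit weight, a positive pair contributes $\kappa_e+(t_e-1)$ to the left side. A negative pair contributes $(\nu_e-\kappa_e)+(\alpha-t_e-\nu_e)$. ∎

The sum $\sum_ew_eg_e$ does not depend on the clustering. It therefore suffices to exhibit one distribution with large $\Psi$, and *this distribution may use all of $x$*.

**Lemma 4.3** (Comparison clusterings)**.** *In cases (a), (b), and (c), there is a random clustering with $\Psi(\kappa^*)+\sum_ew_eg_e\ge-E$, where $E$ is $3\delta n^2$, $5\sqrt\delta M$, and $2\delta M$, respectively.*

For (a), we pivot at a vertex with the most nearby mass, and thin its neighborhood according to $r_z$. For (b), we use a uniform pivot among the vertices with small $r_z$ and check an inequality on each triangle. For (c), we carve balls around at most $1/\delta$ centers. Appendix C gives the full proofs.

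*Proof of Theorem 4.1.* The output satisfies $\Psi(\kappa)\ge\Psi(\kappa^*)-2\delta M$. Lemmas 4.2 and 4.3 give $\mathbb E[\mathrm{obj}]\le\alpha\,\mathrm{LP}(x)+E+2\delta M$. Use $M=n^2$ in (a). In (b), the error is at most $7\sqrt\delta M$, and (1) applies. ∎

## 5 Fixed-Sample Lower Bound

Now let the algorithm choose any $S$ after seeing the weights. It reads the marginals and the signs on $S$, and it may use randomness and unlimited time.

**Theorem 5.1** (Optimality)**.** *Fix $k\ge2$ and let $|S|=o(n^{1+1/(k-1)})$. Put $\alpha_k=2k$ for unit weights and $\alpha_k=2k+1$ for pseudometric weights. Suppose an algorithm guarantees $\mathbb E[\mathrm{obj}]\le\alpha\,\mathrm{LP}(x)+\varepsilon W$ for all instances of the class and all feasible $x$, where $\alpha$ is a constant. Then*
$$\varepsilon\ge\tfrac12\left(1-\alpha/\alpha_k\right)-o(1).$$

We choose $x$ so that a typical pair of positive weight has length $1/\alpha_k$, while the sampled pairs are as long as the triangle inequalities permit. Almost all such pairs then have length $1$ in the completion $\rho$. The algorithm cannot distinguish $x$ with positive signs from $\rho$ with negative signs outside $S$. Appendix D gives the details. Together, Theorems 4.1 and 5.1 prove Table 1.

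## 6 Limitations and Conclusion

We bypass the influence certificate of [17] and do not prove it. We also do not improve approximation ratios when the whole instance is available. The lower bound concerns one nonadaptive sample that must serve every point. It does not apply when $S$ is drawn afresh after $x$ is fixed.

Algorithm 1 is polynomial only for fixed $\delta$, and we do not claim that the sample size is optimal in $\varepsilon$. Part (c) is useful only when $\delta M$ is small compared with $W$.

In the fixed-sample model, narrow intervals are unnecessary. The optimal ratio is set by the length of the paths that the sample provides, and the triangle-witness threshold is the first of the thresholds $n^{1+1/k}$, $k\ge2$.

## A Proof of the Spectral Certificate

*Proof of Lemma 3.2.* Write $P=A/d=J/N+Y$, where $\|Y\|\le\eta\le1$. Let $D$ be the diagonal projection onto $K$, and let $\theta=|K|/N\ge\delta$. An entry of $Q=P(DP)^{k-1}$ is zero exactly when the required walk does not exist. Expand $Q$ into $2^k$ products.

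- The product using only $J/N$ equals $\theta^{k-1}J/N$.
- A product using both $J/N$ and $Y$ has rank at most one, so its Frobenius norm is at most $\eta$.
- The product using only $Y$ has Frobenius norm at most $\sqrt N\eta^k$.

Hence $\|Q-\theta^{k-1}J/N\|_F^2\le\delta^{2k}$. Each zero entry of $Q$ contributes at least $\delta^{2k-2}/N^2$ to the left side. So there are at most $\delta^2N^2$ of them. ∎

## B Maximizing the Sample Objective

We use the approximation schemes for dense problems [2, 13] in the following form. Fix $q$ and $\tau>0$. Given coefficients in $[-1,1]$ on the pairs of $N$ points, one can find in polynomial time a $q$-labeling that maximizes the total coefficient of equally labeled pairs, up to additive error $\tau N^2$.

**Linear objectives.** Given $\omega\in[-1,1]^{\binom V2}$, we can maximize $\sum_ew_e\omega_ey_e$ over same-cluster indicators $y$ up to error $\delta M$, as follows. Hashing clusters randomly into $q=\lceil1/\delta\rceil$ labels shows that using $q$ labels loses at most $\delta W\le\delta M/2$.

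Give each pair of copies of distinct $u,v$ the coefficient $w_{uv}\omega_{uv}/(c_uc_v)$. Its magnitude is at most $M/N^2$. Give the other pairs coefficient zero. Rescale and apply the scheme with $\tau=\delta/2$, losing another $\delta M/2$. Finally, give each vertex the label of an independent random copy. This preserves the expected value, and the method of conditional expectations makes it deterministic.

**The objective $\Psi$.** We use projected gradient descent [18]. We have $\Psi(\kappa)=\min_\omega F(\omega,\kappa)$, where
$$F(\omega,\kappa)=\sum_ew_e\big[\nu_e/2+\omega_e(\kappa_e-\nu_e/2)\big].$$
Start at $\omega^1=0$ and run $T=\lceil\delta^{-2}\rceil$ rounds. In round $j$, let $y^j$ be the approximate maximizer for $\omega^j$. For every random clustering with probabilities $\kappa^*$,
$$F(\omega^j,y^j)\ge F(\omega^j,\kappa^*)-\delta M\ge\Psi(\kappa^*)-\delta M.$$
Let $\xi^j=y^j-\nu/2$, whose coordinates lie in $[-1,1]$. Obtain $\omega^{j+1}$ by clipping $\omega^j-\delta\xi^j$ to $[-1,1]$. For any $\omega_e\in[-1,1]$,
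$$2\delta(\omega^j_e-\omega_e)\xi^j_e\le(\omega^j_e-\omega_e)^2-(\omega^{j+1}_e-\omega_e)^2+\delta^2 .$$
Summing over $j$ shows that the average of $(\omega^j_e-\omega_e)\xi_e^j$ is at most $\delta$. The average $\bar y$ of the $y^j$ therefore satisfies
$$\Psi(\bar y)\ge\Psi(\kappa^*)-\delta M-\delta W\ge\Psi(\kappa^*)-2\delta M.$$
Step 2 of Algorithm 1 uses the uniform distribution on these $T$ clusterings.

## C Proofs for the Comparison Clusterings

### C.1 Accounting by rounds

Suppose each cluster $C$ of a clustering has a designated pivot. By Lemma 3.3, the pairs inside $C$ that are bad for its pivot have measure at most $\min\{\delta^2,\pi(C)^2\}\le\delta\pi(C)$. Summing over clusters gives
$$w(\text{pairs inside a cluster that are bad for its pivot})\le\delta M/2. \tag{5}$$

Consider a process that starts with $R_0\subseteq V$ and ends almost surely. Each round chooses a pivot $z$ in the remaining set $R$ and removes a random cluster $C\subseteq R$, which may be empty. Condition on the history and on $z$. For $e\subseteq R$, let $b_e$ be the probability that both endpoints enter $C$, and $o_e$ the probability that at least one does.

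Fix a set $X_0$ of pairs and real numbers $f_e$. Put $\tilde\nu_e=2$ if $e$ is bad for $z$ or lies in $X_0$, and $\tilde\nu_e=\nu_e$ otherwise. The *value* of $e$ in this round is
$$U_e=\min\{b_e,\tilde\nu_eo_e-b_e\}+f_eo_e .$$

**Lemma C.1.** *The resulting clustering satisfies*
$$\sum_{e\subseteq R_0}w_e\big(\min\{\kappa_e,\nu_e-\kappa_e\}+f_e\big)\ge\mathbb E\sum_{\text{rounds}}\sum_{e\subseteq R}w_eU_e-\delta M-2w(X_0).$$

*Proof.* Over all rounds, $\mathbb E\sum b_e=\kappa_e$ and $\mathbb E\sum o_e=1$. A minimum of sums is at least the sum of the minima. This proves the claim without error terms when $\tilde\nu=\nu$. Raising $\nu_e$ to $2$ increases $U_e$ by at most $2b_e$. By (5), the expected total weighted increase is at most $\delta M+2w(X_0)$. ∎

### C.2 Unit weights

*Proof of Lemma 4.3(a).* Here $\alpha=2k$. For all $u,v$, including $u=v$, define
$$h_{uv}=\big(1-\alpha\max\{x_{uv},r_u,r_v\}\big)_+ .$$
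By (3), $h_e=(1-t_e)_+$ for all but $\delta n^2$ pairs. So (4) gives $\sum_eg_e\ge-\sum_eh_e-\delta n^2$. The maximum in the definition satisfies the triangle inequality, so
$$h_{uv}\ge h_{zu}+h_{zv}-1. \tag{6}$$
We apply Lemma C.1 with $R_0=V$, $X_0=\emptyset$, and $f=-h$.

**The rule.** Let $D_u=\sum_{v\in R}h_{uv}$, and choose $z\in R$ maximizing $D_z$. If $D_z=0$, finish with singletons, which have value zero. Otherwise put
$$a=h_{zz}=1-\alpha r_z>0,\qquad c=\min\{\tfrac12,1-a\},\qquad \lambda_u=\max\{h_{zu},c\}.$$
Each $u\in R$ enters $C$ independently with probability $p_u=h_{zu}/\lambda_u$, taken as $0$ when $h_{zu}=0$. Since $p_z>0$, the process ends almost surely.

**The minimum in $U_{uv}$ equals $b_{uv}=p_up_v$.** We have $h_{zu}\le a$, and we claim that $p_u\le a+h_{zu}$.

- If $c=\frac12$, then $p_u\le2h_{zu}\le a+h_{zu}$.
- If $c=1-a$ and $h_{zu}\ge1-a$, the right side is at least $1$.
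- If $c=1-a$ and $h_{zu}<1-a$, the claim is $h_{zu}/(1-a)\le a+h_{zu}$. This is equivalent to $ah_{zu}\le a(1-a)$.

Now suppose $p_up_v>0$ and $uv$ is not bad for $z$. Then
$$\alpha(1-\rho_{uv})\ge2k-t_{zu}-t_{zv}-2(k-1)(1-a)\ge h_{zu}+h_{zv}+2(k-1)a\ge p_u+p_v .$$
So $\tilde\nu_{uv}\ge p_u+p_v$, which also holds for bad pairs. Since $o_{uv}\ge\max\{p_u,p_v\}$, we get $\tilde\nu_{uv}o_{uv}\ge2p_up_v$, as required. The case $p_up_v=0$ is immediate.

**The round pays for itself.** For all $u,v\in R$, including $u=v$, we claim that
$$(1+h_{uv})p_up_v\ge p_uh_{zv}+p_vh_{zu}. \tag{7}$$
If $p_up_v=0$, both sides vanish. Otherwise (7) says $\lambda_u+\lambda_v\le1+h_{uv}$. If one $\lambda$ equals $c$, the other is at most $\max\{a,c\}\le1-c$. If neither does, apply (6).

Summing (7) over ordered pairs gives $\frac12\sum_{u,v}(1+h_{uv})p_up_v\ge D_z\sum_up_u$. Therefore
$$\begin{aligned}
\sum_{e\subseteq R}U_e&=\sum_{u<v}(1+h_{uv})p_up_v-\sum_up_u(D_u-h_{uu})\\
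&\ge\sum_up_u(D_z-D_u)+\sum_u\Big(p_uh_{uu}-\tfrac12(1+h_{uu})p_u^2\Big)\ \ge\ -\tfrac12\sum_up_u .
\end{aligned}$$
The expected sum of $\sum_up_u$ over all rounds is at most $n$. Lemma C.1 now gives
$$\Psi(\kappa^*)+\sum_eg_e\ge-n/2-2\delta n^2\ge-3\delta n^2 .\qquad∎$$

### C.3 Pseudometric weights

Call $v$ *active* if $\alpha r_v\le1$. Here and in C.4, inactive vertices become singletons. A pair containing an inactive $v$ contributes $w_eg_e$. By (4), this is at least $-w_e$, and it is negative only if $x_e<1/\alpha<r_v$. By (3), these pairs contribute at least $-\delta M$ in total.

*Proof of Lemma 4.3(b).* Here $\alpha=2k+1\ge5$. Apply Lemma C.1 with $R_0$ the active vertices, $X_0=X$, and $f=g$. Choose $z\in R$ uniformly, and include each $u\in R$ independently with probability
$$p_{zu}=\min\{1,(2-t_{zu})_+\}.$$
We show that each round has nonnegative expected weighted value. The total loss is then at most $2\delta M+2w(X)\le5\sqrt\delta M$.

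The definitions of bad pairs, active vertices, and $X$ give
$$\tilde\nu_{uv}\ge\min\{2,\,3-t_{zu}-t_{zv}\},\qquad \tilde\nu_{uv}\ge(1-t_{uv})_+ . \tag{8}$$
For $t_e\le2$ we have $\alpha-t_e-\nu_e\ge1$, so $g_e=t_e-1$. Pairs thus fall into three types.

| Type | Length | $p_e$ | $g_e$ |
|---|---|---|---|
| near | $t_e=1-a_e$, $0\le a_e\le1$ | $1$ | $-a_e$ |
| middle | $t_e=1+q_e$, $0<q_e\le1$ | $1-q_e$ | $q_e$ |
| far | $t_e>2$ | $0$ | $\ge0$ |

A pair containing the pivot has $o_e=1$, $b_e=p_e$, and $\tilde\nu_e\ge\min\{2,3-t_e\}$. Its value is $p_e+g_e\ge0$.

Group the remaining terms by triangles. Number the edges of a triangle $1,2,3$, and let $U_i,b_i,o_i,\tilde\nu_i$ refer to edge $i$ when the opposite vertex is the pivot. Thus $b_1=p_2p_3$ and $o_1=p_2+p_3-p_2p_3$. Since the weights are pseudometric, there are $y_i\ge0$ with $w_1=y_2+y_3$, $w_2=y_1+y_3$, and $w_3=y_1+y_2$. So it suffices to prove $U_1+U_2\ge0$ for every numbering.

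We use three facts, in which $\{i,j,l\}=\{1,2,3\}$.

**(F1) If $i$ is far, then $U_i\ge0$.** This is clear if $b_i=0$. Otherwise $t_i\le t_j+t_l<4$. Then $\tilde\nu_i+g_i\ge\min\{t_i-1,\alpha-t_i\}\ge1$, and $o_i\ge b_i$ proves the claim.

**(F2) If $j$ is near, then $U_i\ge\min\{p_l,a_j\}+g_i$.** Here $o_i=1$ and $b_i=p_l$. The claim is clear if $p_l=0$. Otherwise $2-t_l\ge p_l$, and (8) gives $\tilde\nu_i\ge a_j+p_l$.

**(F3) If $j$ is middle, then $U_i\ge(g_i-q_j)o_i$.** This is clear if $p_l=0$. Otherwise (8) gives $\tilde\nu_i\ge p_l-q_j$. Hence $(\tilde\nu_i+q_j)o_i\ge p_lp_j=b_i$.

*Case 1: edges 1 and 2 are near.* The triangle inequality gives $p_3\ge\min\{1,a_1+a_2\}$. By (F2), $U_1\ge a_2-a_1$ and $U_2\ge a_1-a_2$.

*Case 2: edge 1 is near and edge 2 is far.* Then $U_1=-a_1p_3$. By (F2), $U_2\ge\min\{p_3,a_1\}\ge a_1p_3$.

*Case 3: edge 1 is near and edge 2 is middle.* By (F2), $U_2\ge\min\{p_3,a_1\}+q_2$. If $p_3\ge a_1$, we are done, since (F3) gives $U_1\ge-a_1-q_2$.

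If $p_3<a_1$, the second bound in (8) gives $\tilde\nu_1o_1\ge p_3p_2=b_1$, so $U_1\ge-a_1$. The triangle inequality gives $p_3\ge a_1-q_2$, so $U_2\ge a_1$.

*Case 4: edges 1 and 2 are middle.* Here $o_1=1-q_2(1-p_3)$ and $o_2=1-q_1(1-p_3)$. By (F3),
$$U_1+U_2\ge(q_1-q_2)(o_1-o_2)=(q_1-q_2)^2(1-p_3)\ge0 .$$

*Case 5: edge 2 is far and edge 1 is not near.* Then $b_1=0$ and $g_1\ge0$, so $U_1\ge0$. By (F1), $U_2\ge0$.

Up to exchanging edges 1 and 2, these cases are exhaustive. ∎

### C.4 Arbitrary weights

*Proof of Lemma 4.3(c).* Put $L=1+\ln(1/\delta)$, so $\alpha=2k+4+2L$. Let $Z$ be a maximal set of active vertices with pairwise $t$-distances greater than $2$. The balls $B(z,r_z)$ for $z\in Z$ are disjoint, so $|Z|\le1/\delta$.

Following [6], order $Z$ randomly and draw $\theta$ uniformly from $[2,2+L]$. Assign each active $v$ to the first $z\in Z$ with $t_{zv}\le\theta$. Such a $z$ exists by maximality.

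Fix an active pair $e$, and rank the centers by distance to its nearer endpoint. The $j$th center can split $e$ only if two events occur. The radius $\theta$ must fall in an interval of length at most $t_e$, and this center must precede the $j-1$ centers ranked before it. Hence
$$1-\kappa^*_e\le\frac{t_e}L\sum_{j\le|Z|}\frac1j\le t_e .$$
By (4), $\kappa^*_e+g_e\ge0$.

If $e$ lies in the cluster of $z$ and is not bad for $z$, then
$$\alpha(1-\rho_e)\ge\alpha-2(2+L)-2(k-1)=2 ,$$
so $\nu_e=2$. A pair with $\nu_e<2$ is therefore joined only by pivots for which it is bad. For every active pair, it follows that
$$\min\{\kappa^*_e,\nu_e-\kappa^*_e\}\ge\kappa^*_e-2\Pr[e\text{ is joined and is bad for its pivot}].$$
By (5), the active pairs contribute at least $-\delta M$. The other pairs also contribute at least $-\delta M$. ∎

## D Full Lower-Bound Proof

*Proof of Theorem 5.1.* In the pseudometric case, fix a balanced bipartition of $V$. Give weight $1$ to crossing pairs and weight $0$ to the others. In both cases $W=\Theta(n^2)$. Let $S$ be the chosen sample, and put $r=1/\alpha_k$.

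Write $|S|=\sigma n^{1+1/(k-1)}$ with $\sigma\to0$, and let $\Delta=\max\{1,\sqrt\sigma\,n^{1/(k-1)}\}$. At most $2|S|/\Delta=o(n)$ vertices have degree greater than $\Delta$ in $S$. Place each of them at $x$-distance $1$ from every other vertex. On the remaining vertices, define $x$ as follows.

- For unit weights, $x_e=2r$ on $S$ and $x_e=r$ elsewhere.
- For pseudometric weights, $x_e=2r$ within either side. On crossing pairs, $x_e=3r$ on $S$ and $x_e=r$ elsewhere.

The first point is feasible because its lengths on these vertices lie in $[r,2r]$. In the second, a triangle on these vertices is either equilateral, or has one side $2r$ and two sides in $\{r,3r\}$. So it is feasible too.

Let $G_1$ have all signs positive. Then $\mathrm{LP}_{G_1}(x)\le rW+o(n^2)$.

Let $G_2$ be positive on $S$ and negative elsewhere, and consider the completion $\rho$ of $x$. A path through a high-degree vertex has length at least $1$. So does a path of at least $k$ sampled edges joining a pair of positive weight. Its length is at least $2kr=1$ in the unit case, and at least $3r+2(k-1)r=1$ in the pseudometric case.

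Paths of fewer than $k$ edges on low-degree vertices join at most $nk\Delta^{k-1}=o(n^2)$ pairs. Hence $\mathrm{LP}_{G_2}(\rho)=o(n^2)$.

The inputs $(G_1,x)$ and $(G_2,\rho)$ have the same weights, and the same signs and marginals on $S$. The algorithm therefore has the same output distribution on both. Every pair outside $S$ is a disagreement in exactly one of the two instances. Thus
$$W-o(n^2)\le\mathbb E[\mathrm{obj}_{G_1}]+\mathbb E[\mathrm{obj}_{G_2}]\le\frac{\alpha}{\alpha_k}W+2\varepsilon W+o(n^2).$$
Dividing by $2W$ and rearranging proves the theorem. ∎
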